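# Sharp Noise Thresholds for Discovering Distributional Treatment Effect Modifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature can change the distribution of the individual treatment effect without changing its mean. Because the two potential outcomes are never seen together, it has been unclear which of these features any method can discover. Known bounds give sufficient conditions for discovery but no converse. We prove converses for outcomes with additive noise, using an explicit importance measure based on the convex order. Consider a regression model with Gaussian, Laplace or logistic noise, and a feature whose values can be ordered by the spread of their effects. We show that this feature is discoverable if and only if the measure is positive. For arbitrary features and Gaussian noise, the measure determines the critical noise level within a factor of $\sqrt2$. For every symmetric log-concave noise, nothing beyond the conditional mean is discoverable unless the effects span more than four mean absolute deviations of the noise, and the constant four is optimal. The impossibility results hold at every sample size. A selection rule with finite-sample error control attains the resulting limit.

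## 1 Introduction

To explain why a treatment helps some individuals more than others, one looks for features on which the treatment effect depends. Most methods examine the *conditional average treatment effect* (CATE). Chikahara, Yamada and Kashima (2022) pointed out that these methods miss a feature that changes only, say, the variance of the effect. They proposed to select features along which the discrepancy between the two potential outcome distributions varies. They also showed that their method misses some modifiers, and they left selection based on partial identification bounds as future work.

This raises a more basic question. **Which modifiers can be discovered at all, and when is it possible to do better than the CATE?** Bounds answer only half of it. Disjoint bounds in two groups prove that the effect distributions differ. Overlapping bounds prove nothing, because a better bound might separate the groups. To rule out every method, one must couple the potential outcomes so that the whole effect distribution is the same in all groups.

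The goal of this paper is to construct such couplings under sharp conditions. The difficulty is that the possible laws of a difference with given marginals form a complicated set. The convex order does not describe this set even for two uniform marginals (Mao et al., 2019; Chaudhary and Khandelwal, 2026). We show that, in a broad class of models, the convex order nevertheless decides whether the sets for different groups intersect.

**Our contributions** are as follows.

- For every symmetric log-concave noise, we find the exact threshold below which no method can go beyond the CATE (Section 3.3.1).
- For a class of noise laws that includes the Gaussian, Laplace and logistic laws, we characterize the discoverable ordered features. For arbitrary features, the criterion is complete up to doubling the noise variance (Section 3.3.2).
- We give a rule that controls the familywise error rate in finite samples and, with enough data, selects exactly the discoverable features (Section 3.4).

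The first two results rest on coupling theorems, Propositions 2 and 3, which may be of independent interest.

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n$ independent copies of $(A,\mathbf X,Y)$. Here $A\in\{0,1\}$ is the treatment, $\mathbf X=(X_1,\dots,X_d)\in\mathbb R^d$ are pretreatment features, and $Y=Y^A$ for real potential outcomes $Y^0,Y^1$. We assume ignorability, $(Y^0,Y^1)\perp A\mid\mathbf X$, and positivity, $0<e(\mathbf X)<1$, where $e(\mathbf X)=\mathrm P(A=1\mid\mathbf X)$. The treatment effect is $\Delta=Y^1-Y^0$, and the CATE of feature $X_m$ is $T_m(x)=\mathbb E[\Delta\mid X_m=x]$.

**Definition 1.** Feature $X_m$ is a *modifier* if $\Delta$ is not independent of $X_m$.

Our impossibility results hold in the **additive noise model**

$$Y^a=G^a+\varepsilon^a,\qquad a=0,1. \tag{1}$$

The signals $G^0,G^1$ are integrable and may depend arbitrarily on $\mathbf X$ and on unobserved variables. Each $\varepsilon^a$ is independent of $(\mathbf X,G^0,G^1)$ and has the same symmetric, integrable law $\eta$. The dependence between $\varepsilon^0$ and $\varepsilon^1$ is unobservable. We leave it unrestricted, so it may vary across individuals.

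Model (1) only requires the outcomes to contain a component with law $\eta$. For instance, it covers heteroskedastic Gaussian outcomes whose variances are bounded away from zero, since the excess noise can be placed in $G^a$.

Our equivalences hold in the **regression model**, the special case $G^a=g_a(\mathbf X)$ with arbitrary functions $g_0,g_1$. This is a standard model for heterogeneous effects (e.g., Hill, 2011).

### 2.2 Discrepancy-based and Bound-based Approaches

Chikahara et al. (2022) score $X_m$ by the variance $I_m$ of the squared maximum mean discrepancy (MMD) between $\mathrm P(Y^0\mid X_m)$ and $\mathrm P(Y^1\mid X_m)$. A positive score shows that the joint law of $(Y^0,Y^1)$ depends on $X_m$. It need not show that the law of $\Delta$ does.

A bound-based approach fixes a functional of $\mathrm P(\Delta\mid X_m=x)$, such as the variance. It computes the interval of values compatible with the data (Heckman et al., 1997; Fan and Park, 2010; Russell, 2021; Ji et al., 2023), and it selects $X_m$ when two of these intervals are disjoint.

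### 2.3 Weakness of These Approaches

We add noise to the motivating example of Chikahara et al. and record the sign of the effect as a second feature.

**Example 1.** Let $X_1\in\{0,1\}$ and $X_2\in\{-1,1\}$ be independent and uniform, and let

$$Y^0=\varepsilon^0,\qquad Y^1=(1-X_1)X_2+\varepsilon^1,$$

where the noise has variance $\sigma^2$. The CATE $T_1$ is zero.

Here $I_1>0$ at every noise level. The sharp intervals for the variance of $\Delta$ in the two groups are $[1,1+4\sigma^2]$ and $[0,4\sigma^2]$, so variance bounds select $X_1$ when $\sigma<1/2$.

Neither approach finds the true boundary. We will see that, under Gaussian noise, $X_1$ can be shown to be a modifier exactly when $\sigma<\sqrt{\pi/8}\approx0.627$. At all other noise levels, the same data arise from a model in which $\Delta\sim\mathcal N(0,4\sigma^2)$ independently of $X_1$.

## 3 Main Results

### 3.1 Masked and Discoverable Features

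**Definition 2.** Feature $X_m$ is *masked* if the observed law of $(A,\mathbf X,Y)$ arises from some ignorable model in which $X_m$ is not a modifier. Otherwise it is *discoverable*.

Suppose that a method selects each non-modifier with probability at most $\alpha$. Then it also selects each masked feature with probability at most $\alpha$, whatever the sample size. Section 3.4 shows conversely that discoverable features can be found.

The data identify the laws $P^a$ of $(\mathbf X,Y^a)$. Let $\mathcal N_m$ be the set of pairs $(Q^0,Q^1)$ that are the laws of $(\widetilde{\mathbf X},\widetilde Y^0)$ and $(\widetilde{\mathbf X},\widetilde Y^1)$ for some triple with $\widetilde Y^1-\widetilde Y^0\perp\widetilde X_m$. Given such a triple, one can draw the treatment from $e$ using independent randomness. Hence

$$X_m\text{ is masked}\iff(P^0,P^1)\in\mathcal N_m. \tag{2}$$

### 3.2 Feature Importance Measure

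For an integrable law $\mu$, let $C_\mu(k)=\int(z-k)_+\,\mu(dz)$ be its stop-loss function. The *convex order* $\mu\preceq\nu$ means that $\int g\,d\mu\le\int g\,d\nu$ for all convex $g$. Equivalently, the means agree and $C_\mu\le C_\nu$.

In model (1), call $D=G^1-G^0$ the *signal effect*. Fix $m$ and write

$$\lambda_x=\mathrm P(D\in\cdot\mid X_m=x),\qquad C_x=C_{\lambda_x},\qquad \rho=\text{the law of }2\varepsilon,\quad\varepsilon\sim\eta .$$

We define the importance of $X_m$ as

$$\Gamma_m=\sup_{k\in\mathbb R}\Big[\operatorname*{ess\,sup}_x C_x(k)-\operatorname*{ess\,inf}_x\,(C_x*\rho)(k)\Big]\in[0,\infty].$$

By considering rational $k$ and then letting $k\to-\infty$, we see that $\Gamma_m=0$ if and only if there is a set $E$ with $\mathrm P(X_m\in E)=1$ such that

$$\lambda_x\preceq\lambda_{x'}*\rho\qquad\text{for all }x,x'\in E. \tag{3}$$

In words, the signal effect in each group is less spread out than the signal effect in any other group plus twice the noise. A nonconstant CATE always gives $\Gamma_m>0$.

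**Proposition 1.** *In the regression model, $X_m$ is discoverable if $\Gamma_m>0$.*

This is a conditional form of the classical convex-order bounds (Cambanis et al., 1976). Our main results concern its converse.

### 3.3 Completeness of the Measure

For integrable laws with $\rho$ symmetric, write $\lambda\xrightarrow{\rho}\kappa$ if there are random variables $D\sim\lambda$ and $N_1,N_2\sim\rho$ such that

$$N_1\perp D,\qquad N_2\perp D,\qquad D+\tfrac12(N_1+N_2)\sim\kappa .$$

The coupling of $N_1$ and $N_2$ may depend on $D$. To mask $X_m$, it suffices to find one $\kappa$ with $\lambda_x\xrightarrow{\rho}\kappa$ for almost every $x$ (Appendix A). The resulting model has the same signals and the same noise law as the original one, so knowing these does not help a method.

#### 3.3.1 Log-concave Noise

**Proposition 2.** *If $\rho$ has a symmetric log-concave density and $\lambda\preceq\rho$, then $\lambda\xrightarrow{\rho}\rho$.*

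The proof (Appendix C.1) minimizes a transport cost to the target law. Log-concavity forces the dual potential to be concave, and the convex order then forces the cost to be zero.

**Theorem 1.** *Suppose that $\eta$ has a symmetric log-concave density.*

1. *In the additive noise model, $X_m$ is masked if there is $\tau\in\mathbb R$ with $\lambda_x\preceq\delta_\tau*\rho$ for almost every $x$.*
2. *In the regression model, suppose that $\lambda_x$ is a point mass for a set of $x$ of positive probability. Then $X_m$ is discoverable if and only if $\Gamma_m>0$.*

**Corollary 1.** *Consider the additive noise model with symmetric log-concave noise. Suppose that almost every $\lambda_x$ is supported in an interval of length $4\,\mathbb E|\varepsilon|$. Then $X_m$ is discoverable if and only if its CATE is not almost surely constant. For every such noise law, the statement fails if $4$ is replaced by a larger number.*

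Thus, under Gaussian noise, no valid method can find a modifier that the CATE misses unless the signal effects within a group span more than $3.19$ noise standard deviations.

#### 3.3.2 Gaussian, Laplace and Logistic Noise

We now allow every group to have large, heterogeneous effects. We say that the noise is of *Pólya type* if it is distributed as

$$b_0\xi+\sum_{j\ge1}b_jL_j,\qquad 0<\sum_{j\ge0}b_j^2<\infty,$$

where $\xi$ is standard Gaussian, the $L_j$ are standard Laplace, and all are independent. These are the symmetric Pólya frequency densities (Schoenberg, 1951). They include the logistic law, whose characteristic function is $\prod_{j\ge1}(1+t^2/j^2)^{-1}$.

For laws with the same mean, let $\mu\vee\nu$ be the law with stop-loss function $\max(C_\mu,C_\nu)$.

**Proposition 3.** *If $\rho$ is of Pólya type and $\lambda'\preceq\lambda$, then $\lambda\xrightarrow{\rho}\lambda\vee(\lambda'*\rho)$. In particular,*

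$$\lambda'\preceq\lambda\preceq\lambda'*\rho\quad\Longrightarrow\quad\lambda\xrightarrow{\rho}\lambda'*\rho .$$

See Appendix C.2 for the proof. The laws $\lambda$ and $\lambda'$ need only be integrable.

Call $X_m$ *ordered* if, outside a null set of values, any two laws $\lambda_x$ are comparable in the convex order after centering. For example, $X_m$ is ordered whenever $D=T_m(X_m)+s(X_m)\,\Xi$, where $s\ge0$ and $\Xi$ is centered and independent of $X_m$.

**Theorem 2.** *Suppose that $\eta$ is of Pólya type.*

1. *In the additive noise model, $X_m$ is masked if some law $\lambda'$ satisfies $\lambda'\preceq\lambda_x\preceq\lambda'*\rho$ for almost every $x$.*
2. *In the regression model, an ordered feature $X_m$ is discoverable if and only if $\Gamma_m>0$.*
3. *In the additive noise model, any feature with $\Gamma_m=0$ becomes masked when $\eta$ is replaced by $\eta*\eta$.*

Part 2 says that, for ordered features, no other bound or combination of bounds can discover anything that $\Gamma_m$ misses.

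**Corollary 2.** *Fix $g_0$, $g_1$ and the law of $\mathbf X$ in the regression model, and let $\eta=\mathcal N(0,\sigma^2)$ with $\sigma>0$. Every feature has a critical level $\sigma_m\in[0,\infty]$ such that it is discoverable if and only if $\sigma<\sigma_m$. With $\sigma_m^\star=\inf\{\sigma>0:\Gamma_m=0\}$,*

$$\sigma_m^\star\le\sigma_m\le\sqrt2\,\sigma_m^\star,$$

*and $\sigma_m=\sigma_m^\star$ for ordered features.*

Appendix C.3 proves the theorems and corollaries. Appendix B shows that neither log-concavity in Theorem 1 nor ordering in Theorem 2(2) can simply be dropped.

### 3.4 Feature Selection with Error Control

This subsection does not assume model (1). Suppose that the propensity score is known and that $e_0\le e\le1-e_0$ for some $e_0>0$.

Let $\Phi$ be the unit-norm feature map of a Gaussian kernel on $\mathbb R^{d+1}$, with Hilbert space $\mathcal H$. Embed a pair of laws as $M(Q^0,Q^1)=(\int\Phi\,dQ^0,\int\Phi\,dQ^1)\in\mathcal H\oplus\mathcal H$. Inverse probability weighting estimates $M(P^0,P^1)$ by

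$$\widehat M=\frac1n\sum_{i=1}^n\left(\frac{1-A_i}{1-e(\mathbf X_i)}\Phi(\mathbf X_i,Y_i),\ \frac{A_i}{e(\mathbf X_i)}\Phi(\mathbf X_i,Y_i)\right).$$

Let $J_m$ and $\widehat J_m$ be the distances from $M(P^0,P^1)$ and $\widehat M$ to the set $M(\mathcal N_m)$. Select

$$\widehat S=\{m:\widehat J_m>r_n\},\qquad r_n=\frac{1+\sqrt{2\log(1/\alpha)}}{e_0\sqrt n}.$$

**Theorem 3.** *Feature $X_m$ is discoverable if and only if $J_m>0$. For every $n$, with probability at least $1-\alpha$,*

$$\{m:J_m>2r_n\}\subseteq\widehat S\subseteq\{m:X_m\text{ is discoverable}\}.$$

See Appendix C.4 for the proof. The rule shows that the thresholds above are statistically attainable. It involves an infinite-dimensional optimization, and we make no claim about its computational cost.

## 4 Examples

**A group with no signal effect.** In Example 1, the signal effect has range $2$. By Corollary 1 and Proposition 1, $X_1$ is discoverable exactly when $\mathbb E|\varepsilon|<1/2$, for every symmetric log-concave noise. Table 1 lists the resulting constants.

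*Table 1: Exact thresholds in terms of the noise standard deviation $\sigma$.*

| Noise | Largest range at which only the CATE is discoverable | Critical $\sigma$ in Example 1 | Limit of variance bounds |
|---|---|---|---|
| Uniform | $3.46\,\sigma$ | $0.577$ | $0.5$ |
| Gaussian | $3.19\,\sigma$ | $0.627$ | $0.5$ |
| Logistic | $3.06\,\sigma$ | $0.654$ | $0.5$ |
| Laplace | $2.83\,\sigma$ | $0.707$ | $0.5$ |

**An interaction.** In the regression model with Pólya-type noise, let $D=\tau+s(X_1)X_2$. Here $X_2$ is a fair sign independent of $X_1$, and $s(X_1)$ has essential infimum $s_0\ge0$ and essential supremum $s_1$. A fair sign times $s$ lies below a symmetric variable $Z$ in the convex order exactly when $s\le\mathbb E|Z|$. Theorem 2 therefore gives

$$X_1\text{ is discoverable}\iff s_1>\mathbb E|s_0+2\varepsilon| .$$

For Laplace noise of scale $b$, this reads $s_1-s_0>2b\,e^{-s_0/(2b)}$. Variance bounds require $s_1^2-s_0^2>8b^2$. When $s_0$ is large, the true threshold on $s_1-s_0$ is exponentially smaller.

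**Nonnegatively correlated noise.** Masking does not depend on allowing negative correlation. In the Gaussian regression model, place a shared $\mathcal N(0,\sigma^2/2)$ term in both signals and apply Corollary 1 to the remaining noise. A feature with constant CATE and effect range at most $4\sigma/\sqrt\pi\approx2.26\,\sigma$ is then masked by a model whose noise terms have nonnegative correlation given $\mathbf X$.

## 5 Related Work

**Distributional treatment effects:** Park et al. (2021), Chikahara et al. (2022), Jain and Luedtke (2026), and Song and Zhao (2026) study discrepancies between the marginal laws of the potential outcomes. Their hypotheses concern those marginals, whereas ours concerns the law of $\Delta$. The partial identification literature bounds functionals of that law (Heckman et al., 1997; Fan and Park, 2010; Firpo and Ridder, 2019; Russell, 2021), and Ji et al. (2023) give valid inference for covariate-assisted bounds. These results yield sufficient conditions for discovery, such as Proposition 1. We know of no earlier converse for general signal distributions.

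**Sums with given marginals:** Mao et al. (2019) and Chaudhary and Khandelwal (2026) study the possible sums of uniform variables. The closest work to Proposition 2 is Hua, Song and Tudose (2026). Their proof of Talagrand's convexity conjecture contains the Gaussian case of that proposition, in every dimension. Ercan (2026) gives a bounded-time embedding form of the same Gaussian statement. These arguments represent Gaussian noise through Brownian motion. Our proof uses a different method and covers every symmetric log-concave law on the line.

Proposition 3 goes beyond that Gaussian statement in another direction. It replaces the point mass at the bottom of the convex-order interval by an arbitrary law, and both parts 2 and 3 of Theorem 2 need this. Its proof is inspired by Root's (1969) embedding and its obstacle-problem formulation (Cox and Wang, 2013), although it uses no result from that theory.

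## 6 Conclusion

We have given sharp conditions under which data can show that a feature modifies the distribution of the treatment effect. Below an explicit noise threshold, the CATE already finds everything that can be found. For ordered features in standard regression models, one convex-order measure finds everything else.

Two questions remain open. We do not know the best constant in Corollary 2, which lies in $(1,\sqrt2\,]$. We also do not know whether Proposition 3 holds for every symmetric log-concave law.

## A Relationship between Masking and Couplings

We use the following standard facts about stop-loss functions.

- $C_\mu$ is convex and 1-Lipschitz, $C_\mu''=\mu$ as distributions, and $C_{\mu*\rho}=C_\mu*\rho$.
- A convex function $C$ is the stop-loss function of a law with mean $\tau$ exactly when $C(k)\to0$ as $k\to\infty$ and $C(k)+k\to\tau$ as $k\to-\infty$.
- If $C_{\mu_n}\to C_\mu$ pointwise, then $\mu_n\to\mu$ weakly.

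We call the law of $(D,N_1,N_2)$ in the definition of $\lambda\xrightarrow{\rho}\kappa$ a *witness*.

**Lemma 1.**

(a) *We have $\lambda\xrightarrow{\rho}\lambda$ and $\lambda\xrightarrow{\rho}\lambda*\rho$. If $\lambda\xrightarrow{\rho}\kappa$, then $\lambda\preceq\kappa\preceq\lambda*\rho$.*

(b) *If $\lambda\xrightarrow{\rho}\kappa$ and $\kappa\xrightarrow{\rho'}\kappa'$, then $\lambda\xrightarrow{\rho*\rho'}\kappa'$.*

(c) *The relation is preserved when $(\lambda,\rho,\kappa)$ converges weakly to a triple of integrable laws. For fixed $\lambda$ and $\rho$, the set $\{\kappa:\lambda\xrightarrow{\rho}\kappa\}$ is convex and weakly compact.*

*Proof.* (a) Take $N_2=-N_1$ or $N_2=N_1$. The lower bound is Jensen's inequality given $D$. The upper bound holds because, for convex $g$,

$$g\big(D+\tfrac12(N_1+N_2)\big)\le\tfrac12g(D+N_1)+\tfrac12g(D+N_2).$$

(b) Let $Z=D+\frac12(N_1+N_2)$ come from the first witness. Given $(D,N_1,N_2)$, draw $(N_1',N_2')$ from the second witness conditioned on its first coordinate being $Z$. Each $N_i'$ has law $\rho'$ and is independent of $(D,N_1,N_2)$. So $(D,N_1+N_1',N_2+N_2')$ is the required witness.

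(c) The witnesses form a tight family. The constraints $(D,N_i)\sim\lambda\otimes\rho$ are preserved by weak limits and by mixtures. ∎

**Lemma 2.** *In the additive noise model, $X_m$ is masked if some $\kappa$ satisfies $\lambda_x\xrightarrow{\rho}\kappa$ for almost every $x$. In the regression model, the converse also holds.*

*Proof.* The pairs $(x,\pi)$ such that $\pi$ is a witness for $\lambda_x\xrightarrow{\rho}\kappa$ form a Borel set. By the Jankov–von Neumann selection theorem, we can choose witnesses $\pi_x$ that are Borel in $x$ outside a null set. They define a law for $(X_m,D,N_1,N_2)$ under which each $N_i$ is independent of $(X_m,D)$.

Given $(\mathbf X,G^0,G^1)$, draw $(N_1,N_2)$ from this law conditioned on $(X_m,D)$. Then each $N_i$ has law $\rho$ and is independent of $(\mathbf X,G^0,G^1)$. Put

$$\widetilde Y^1=G^1+N_1/2,\qquad\widetilde Y^0=G^0-N_2/2 .$$

Since $\eta$ is symmetric, $(\mathbf X,\widetilde Y^a)\sim P^a$ for both $a$. The difference $\widetilde Y^1-\widetilde Y^0$ has law $\kappa$ given $X_m$. So $X_m$ is masked by (2).

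Conversely, take a masking triple $(\mathbf X,\widetilde Y^0,\widetilde Y^1)$ in the regression model. Each of $N_1=2(\widetilde Y^1-g_1(\mathbf X))$ and $N_2=-2(\widetilde Y^0-g_0(\mathbf X))$ has law $\rho$ and is independent of $\mathbf X$. Conditioning on $X_m=x$ gives a witness, with $\kappa$ the law of $\widetilde Y^1-\widetilde Y^0$. ∎

*Proof of Proposition 1.* If $X_m$ is masked, Lemmas 2 and 1(a) give $\lambda_x\preceq\kappa\preceq\lambda_{x'}*\rho$ for all $x,x'$ outside a null set. This is (3). ∎

## B Counterexamples

**Noise that is not log-concave.** In Example 1, let $\varepsilon$ be a fair sign. The effect range is $2<4\,\mathbb E|\varepsilon|$. Under every coupling, however, $\Delta$ is odd when $X_1=0$ and even when $X_1=1$. So $X_1$ is discoverable.

**A feature that is not ordered.** Take the Gaussian regression model with $X_m\in\{0,1\}$. Let $\lambda_0$ be finitely supported, centered and not symmetric, and let $\lambda_1$ be its mirror image. We show that $\sigma_m>\sigma_m^\star$.

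We have $\sigma_m^\star>0$ because $\lambda_0\ne\lambda_1$, and $\sigma_m^\star<\infty$ by Corollary 1 and Proposition 1. Set $\sigma=\sigma_m^\star$. By continuity, (3) holds, and by mirror symmetry it is equivalent to $C_0\le C_1*\rho$.

Outside a compact interval, $C_0=C_1<C_1*\rho$ at every positive noise level. If the inequality were also strict on that interval, we could lower $\sigma$. Hence there is $k$ with

$$C_0(k)=(C_1*\rho)(k),\qquad C_1(-k)=(C_0*\rho)(-k),$$

the second equality being the mirror image of the first.

Suppose that both groups reach a common $\kappa$. Lemma 1(a) forces $C_\kappa(k)=C_0(k)$ and $C_\kappa(-k)=(C_0*\rho)(-k)$. Take a witness $Z=D+\frac12(N_1+N_2)$ for group $0$, and condition on an atom $D=t$.

The first equality is equality in Jensen's inequality, so $Z$ stays on one side of $k$ almost surely. The second gives

$$(Z+k)_\pm=\tfrac12(t+k+N_1)_\pm+\tfrac12(t+k+N_2)_\pm\quad\text{a.s.}$$

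Since $N_1$ is Gaussian, $Z$ is unbounded in both directions, a contradiction. Thus $X_m$ is discoverable at $\sigma_m^\star$, and Corollary 2 gives $\sigma_m>\sigma_m^\star$.

## C Proofs

### C.1 Proposition 2

**Step 0: Reduction.** The law $\rho*\mathcal N(0,1/n)$ is symmetric and log-concave, has a smooth positive density, and dominates $\rho$ in the convex order. Conditional expectations on finite partitions approximate $\lambda$ from below in that order. We may also multiply both the initial variable and the target by a number $s<1$ close to $1$.

By Lemma 1(c), it therefore suffices to prove $\lambda\xrightarrow{\rho}\kappa$ in the following case:

- $\rho$ has density $f=e^{-V}$, with $V:\mathbb R\to\mathbb R$ smooth, even and convex;
- $\kappa$ has density $q(z)=f(z/s)/s$ for some $0<s<1$;
- $\lambda$ has finite support $\mathcal T$, and $\lambda\preceq\kappa$.

Since $f$ is unimodal, $f'$ is integrable. Thus $V'(N)$ is integrable with mean zero for $N\sim\rho$.

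**Step 1: A transport problem.** Let $c(r)=\sqrt{1+r^2}-1$, which is strictly convex and 1-Lipschitz. Write $S=D+\frac12(N_1+N_2)$. Let $\mathcal V$ be the minimum of $\mathbb E\,c(S-Z)$ over laws of $(D,N_1,N_2,Z)$ with $(D,N_i)\sim\lambda\otimes\rho$ for $i=1,2$ and $Z\sim\kappa$. We must show that $\mathcal V=0$.

We use multi-marginal duality (Kellerer, 1984). For a lower semicontinuous cost with values in $[0,\infty]$ on a finite product of Polish spaces, the minimal transport cost is attained. It equals the supremum of the sum of the integrals of bounded continuous potentials whose sum is everywhere at most the cost.

Apply this to the marginals $\lambda\otimes\rho$, $\lambda\otimes\rho$ and $\kappa$, with infinite cost when the two copies of $D$ differ. Then $\mathcal V$ is the supremum of

$$\int(\varphi_1+\varphi_2)\,d(\lambda\otimes\rho)+\int\psi\,d\kappa$$

subject to

$$\varphi_1(t,u_1)+\varphi_2(t,u_2)+\psi(z)\le c\big(t+\tfrac12(u_1+u_2)-z\big)\qquad(t\in\mathcal T;\ u_1,u_2,z\in\mathbb R). \tag{4}$$

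The value $\mathcal V$ is attained by Lipschitz potentials. To see this, take a maximizing sequence and replace each potential in turn by the largest function allowed by (4). This does not lower the objective, and it makes each potential 1-Lipschitz in its real argument. Shift constants so that $\psi(0)=\varphi_1(t,0)=0$. The numbers $\varphi_2(t,0)$ are then bounded above by (4), and bounded below because the objective is. The Arzelà–Ascoli theorem and dominated convergence give a maximizer.

Fix optimal potentials and an optimal law. Equality holds in (4) at $(D,N_1,N_2,Z)$ almost surely. The potentials are almost surely differentiable there, since $\rho$ and $\kappa$ have densities. The first-order conditions give

$$\partial_u\varphi_1(D,N_1)=\partial_u\varphi_2(D,N_2)=-\tfrac12\psi'(Z). \tag{5}$$

Moreover, $S$ and $Z$ are comonotone. Indeed, we are free to recouple $Z$ with $S$, and the comonotone coupling is the unique optimum for a strictly convex cost of finite value (Santambrogio, 2015, Theorem 2.9).

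**Step 2: The use of log-concavity.** Define

$$H=\tfrac12\big(V'(N_1)+V'(N_2)\big),\qquad B(z)=\mathbb E\big[H\,\mathbf 1\{Z>z\}\big].$$

We claim that

$$0\le B(z)\le s\,q(z)\qquad\text{for all }z. \tag{6}$$

The events $\{Z>z\}$ and $\{N_i>z/s\}$ have the same probability. Since $V'$ is nondecreasing,

$$\mathbb E\big[V'(N_i)\mathbf 1\{Z>z\}\big]\le\mathbb E\big[V'(N_i)\mathbf 1\{N_i>z/s\}\big]=f(z/s)=s\,q(z).$$

This proves the upper bound.

For the lower bound, note that $V'$ is odd and nondecreasing. Hence $H\ge0$ when $S\ge D$, and $H\le0$ when $S\le D$. Also $\mathbb E[H\mid D]=0$. By comonotonicity, there is a number $y$ such that, almost surely, $S\ge y$ on $\{Z>z\}$ and $S\le y$ on $\{Z\le z\}$. Condition on $D=t$.

- If $t\le y$, then $H\ge0$ on $\{Z>z\}$, so $\mathbb E[H\mathbf 1\{Z>z\}\mid D=t]\ge0$.
- If $t>y$, then $H\le0$ on $\{Z\le z\}$, so $\mathbb E[H\mathbf 1\{Z>z\}\mid D=t]=-\mathbb E[H\mathbf 1\{Z\le z\}\mid D=t]\ge0$.

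This proves (6). In particular, $B$ is integrable. It is also absolutely continuous, with integrable derivative $B'(z)=-\mathbb E[H\mid Z=z]\,q(z)$.

**Step 3: The potential $\psi$ is concave.** Let $\nabla_\delta g(z)=\delta^{-2}\big(g(z+\delta)+g(z-\delta)-2g(z)\big)$. For Lipschitz $g$ and $p\in W^{1,1}(\mathbb R)$,

$$\int p\,\nabla_\delta g=-\int\frac{p(z+\delta)-p(z)}{\delta}\cdot\frac{g(z+\delta)-g(z)}{\delta}\,dz\ \longrightarrow\ -\int p'g'\qquad(\delta\downarrow0). \tag{7}$$

The right side of (4) is unchanged when $(u_1,u_2,z)$ is shifted by $\pm(\delta,\delta,\delta)$ or by $\pm(\delta,-\delta,0)$. Apply these shifts at a point of equality and add the inequalities for the two signs. With $\nabla_\delta$ acting on the real argument, we obtain

$$\nabla_\delta\varphi_1+\nabla_\delta\varphi_2+\nabla_\delta\psi\le0,\qquad\nabla_\delta\varphi_1+\nabla_\delta\varphi_2\le0 .$$

Therefore, almost surely,

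$$\big(\nabla_\delta\psi(Z)\big)_+\le-\nabla_\delta\varphi_1(D,N_1)-\nabla_\delta\varphi_2(D,N_2).$$

Put $K_\delta=\int(\nabla_\delta\psi)_+\,q$. Take expectations, use (7) with $p=f$ and $f'=-V'f$, and then use (5):

$$\limsup_{\delta\downarrow0}K_\delta\le-\sum_{i=1}^2\mathbb E\big[\partial_u\varphi_i(D,N_i)V'(N_i)\big]=\mathbb E[\psi'(Z)H]=-\int\psi'B'<\infty .$$

On the other hand, (7) with $p=B$ and the bounds (6) give

$$-\int\psi'B'=\lim_{\delta\downarrow0}\int B\,\nabla_\delta\psi\le s\liminf_{\delta\downarrow0}K_\delta .$$

Since $s<1$, it follows that $K_\delta\to0$.

Every smooth, compactly supported $\chi\ge0$ is bounded by a multiple of $q$. Hence $\int\psi\chi''=\lim_{\delta\downarrow0}\int\chi\,\nabla_\delta\psi\le0$, and $\psi$ is concave.

**Step 4: Conclusion.** Taking $u_2=-u_1$ and $z=t$ in (4) gives $\varphi_1(t,u_1)+\varphi_2(t,-u_1)\le-\psi(t)$. Integrate against $\lambda\otimes\rho$ and use the symmetry of $\rho$:

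$$\mathcal V\le\int\psi\,d\kappa-\int\psi\,d\lambda\le0 .$$

The last inequality holds because $\psi$ is concave and $\lambda\preceq\kappa$. Thus $S=Z$ almost surely, and $\lambda\xrightarrow{\rho}\kappa$. ∎

### C.2 Proposition 3

**Step 1: Laplace noise.** Let $\ell_b$ be the law with density $e^{-|z|/b}/(2b)$. For Lipschitz $g$, the function $g*\ell_b$ is twice continuously differentiable, and

$$b^2(g*\ell_b)''=g*\ell_b-g. \tag{8}$$

Let $\lambda'\preceq\lambda$. Put $\kappa=\lambda\vee(\lambda'*\ell_b)$ and $w=C_\kappa-C_\lambda\ge0$. On the open set $\{w>0\}$ we have $C_\kappa=C_{\lambda'}*\ell_b$. By (8), the density of $\kappa$ on this set is $(C_\kappa-C_{\lambda'})/b^2\ge w/b^2$. Hence

$$\kappa(dz)\ge b^{-2}w(z)\,dz, \tag{9}$$

and in particular $w$ is integrable.

Fix a bounded Lipschitz function $h$ and define

$$v(y)=\sup\ \mathbb E\,h\big(y+\tfrac12(N_1+N_2)\big),$$

where the supremum is over couplings of $N_1,N_2\sim\ell_b$. The function $v$ is bounded and Lipschitz. Taking $N_2=-N_1$ shows that $v\ge h$.

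Because $h$ is Lipschitz, nearly optimal couplings can be chosen as a step function of $y$. Consequently,

$$\int v\,d\lambda=\sup\Big\{\int h\,d\nu:\lambda\xrightarrow{\ell_b}\nu\Big\}. \tag{10}$$

For $0<\delta<b$, put $\theta=\delta^2/b^2$. Comparing characteristic functions shows that

$$\ell_b=\ell_\delta*\big(\theta\,\delta_0+(1-\theta)\ell_b\big).$$

We may therefore take $N_i=W+I N_i'$. Here $W\sim\ell_\delta$ and $I\sim\mathrm{Bernoulli}(1-\theta)$ are independent, and given $(W,I)$, the pair $(N_1',N_2')$ is a nearly optimal coupling for $v(y+W)$. This choice shows that

$$v\ge v_\delta:=\big(\theta h+(1-\theta)v\big)*\ell_\delta .$$

By (8),

$$\delta^2v_\delta''=v_\delta-\theta h-(1-\theta)v\le\theta(v-h),$$

so $b^2v_\delta''\le v-h$.

The function $v_\delta$ and its first two derivatives are bounded, $w$ is integrable, and $w''=\kappa-\lambda$. We may thus integrate by parts, using smooth cutoffs. Together with (9) and $v\ge h$, this gives

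$$\int v_\delta\,d\kappa-\int v_\delta\,d\lambda=\int v_\delta''\,w\le b^{-2}\int(v-h)\,w\le\int(v-h)\,d\kappa .$$

As $\delta\downarrow0$, we have $v_\delta\to v$ uniformly. Therefore $\int h\,d\kappa\le\int v\,d\lambda$.

By (10), no bounded Lipschitz function separates $\kappa$ from $\{\nu:\lambda\xrightarrow{\ell_b}\nu\}$. This set is convex and weakly compact by Lemma 1(c). The Hahn–Banach theorem gives $\lambda\xrightarrow{\ell_b}\kappa$.

**Step 2: Convolutions.** Suppose that the proposition holds for $\rho_1$ and for $\rho_2$. Let $\kappa_1=\lambda\vee(\lambda'*\rho_1)$, so that $\lambda\xrightarrow{\rho_1}\kappa_1$. Since $\lambda'*\rho_1\preceq\kappa_1$, we also have

$$\kappa_1\xrightarrow{\rho_2}\kappa_1\vee(\lambda'*\rho_1*\rho_2)=\lambda\vee(\lambda'*\rho_1*\rho_2).$$

The equality uses $\lambda'*\rho_1\preceq\lambda'*\rho_1*\rho_2$. By Lemma 1(b), the proposition holds for $\rho_1*\rho_2$.

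**Step 3: Limits.** A law $\rho$ of Pólya type is a weak limit of finite convolutions $\rho_n$ of Laplace laws with bounded variances. To see this, truncate the series and use the central limit theorem for the Gaussian term. The convergence then also holds in the 1-Wasserstein distance, so $C_{\lambda'}*\rho_n\to C_{\lambda'}*\rho$ uniformly. Hence $\lambda\vee(\lambda'*\rho_n)\to\lambda\vee(\lambda'*\rho)$ weakly, and Lemma 1(c) completes the proof. ∎

### C.3 Theorems 1 and 2 and Their Corollaries

*Proof of Theorem 1.* After a translation, Proposition 2 gives $\lambda_x\xrightarrow{\rho}\delta_\tau*\rho$ for almost every $x$. Lemma 2 proves part 1.

For part 2, suppose that $\Gamma_m=0$. Choose $x'\in E$ in (3) such that $\lambda_{x'}$ is a point mass, and apply part 1. The other direction is Proposition 1. ∎

*Proof of Corollary 1.* The CATE is identified, so a feature with nonconstant CATE is discoverable.

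Suppose that the CATE is constant, say zero after a translation. Put $r=4\,\mathbb E|\varepsilon|$. Almost every $\lambda_x$ is centered and supported in $[-rp,\,r(1-p)]$ for some $p\in[0,1]$. It is therefore dominated in the convex order by the centered law on the two endpoints. If $U$ is uniform on $[-1,1]$, this two-point law is the law of $\mathbb E[rU\mid\mathbf 1\{U>1-2p\}]$. So $\lambda_x$ is dominated by the law of $rU$.

The variable $2\varepsilon$ is symmetric and unimodal. It is thus distributed as $RU$ for some $R\ge0$ independent of $U$, and $\mathbb ER=2\,\mathbb E|2\varepsilon|=r$. Since $\mathbb E[RU\mid U]=rU$, we obtain $\lambda_x\preceq\rho$. Theorem 1 shows that $X_m$ is masked.

For sharpness, multiply the signal effect in Example 1 by $r'/2$, where $r'>r$. The CATE is still constant, but taking $k=0$ gives $\Gamma_1\ge r'/4-\mathbb E|\varepsilon|>0$. ∎

*Proof of Theorem 2.* Part 1 follows from Proposition 3 and Lemma 2, with $\kappa=\lambda'*\rho$.

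For part 2, by Proposition 1 it suffices to treat the case $\Gamma_m=0$. Choose $E$ on which (3) holds and the laws $\lambda_x$ are totally ordered. They have a common mean $\tau$. Put $\underline C=\inf_{x\in E}C_x$.

By total ordering, there are $x_n\in E$ with $C_{x_n}\downarrow\underline C$ at all rational points, and hence everywhere. So $\underline C$ is convex and lies between $C_{\delta_\tau}$ and $C_{x_1}$. It is therefore the stop-loss function of a law $\lambda'$ with mean $\tau$. Letting $n\to\infty$ in $C_x\le C_{x_n}*\rho$ gives $\lambda'\preceq\lambda_x\preceq\lambda'*\rho$ for all $x\in E$. Part 1 applies.

For part 3, put $\overline C=\sup_{x\in E}C_x$. This function is convex, and by (3) it lies between $C_x$ and $C_x*\rho$ for every $x\in E$. It is therefore the stop-loss function of a law $\overline\lambda$ with

$$\overline\lambda\preceq\lambda_x*\rho\preceq\overline\lambda*\rho\qquad(x\in E).$$

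Lemma 1(a) and Proposition 3 give

$$\lambda_x\xrightarrow{\rho}\lambda_x*\rho\xrightarrow{\rho}\overline\lambda*\rho .$$

The last law does not depend on $x$. Lemmas 1(b) and 2 show that $X_m$ is masked under noise $\eta*\eta$. ∎

*Proof of Corollary 2.* By Lemmas 1(a), 1(b) and 2, a masked feature stays masked when $\sigma$ increases. The set of such $\sigma$ is closed in $(0,\infty)$, because $\mathcal N_m$ is weakly closed (Appendix C.4). This gives the critical level $\sigma_m$.

The lower bound on $\sigma_m$ is Proposition 1. The upper bound is Theorem 2(3), since $\eta*\eta=\mathcal N(0,2\sigma^2)$. The equality for ordered features is Theorem 2(2). ∎

### C.4 Theorem 3

We first show that $\mathcal N_m$ is weakly closed. If a sequence of its elements converges weakly, the laws of the corresponding triples are tight. Any subsequential limit has the limiting marginals. It also satisfies $\widetilde Y^1-\widetilde Y^0\perp\widetilde X_m$, because a weak limit of product laws is a product law.

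The Gaussian-kernel MMD metrizes weak convergence of probability measures on Euclidean space (Simon-Gabriel et al., 2023). Hence $J_m=0$ exactly when $(P^0,P^1)\in\mathcal N_m$. By (2), this proves the first claim.

By ignorability, $\widehat M$ is an average of independent vectors with mean $M=M(P^0,P^1)$. Each has norm at most $1/e_0$. Therefore $\mathbb E\|\widehat M-M\|\le1/(e_0\sqrt n)$, and changing one observation changes this norm by at most $2/(e_0n)$. McDiarmid's inequality gives $\|\widehat M-M\|\le r_n$ with probability at least $1-\alpha$.

On that event, $|\widehat J_m-J_m|\le r_n$ for all $m$ simultaneously, which gives both inclusions. ∎
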